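# The Optimal Exponent for Approximate Nash Equilibria in Adversarial Team Games Is 3/2, Unless Verifiable Lines Have Shortcuts

Claude

*Autonomous unpublished manuscript*

## Abstract

In an *adversarial team game*, players with a common payoff randomize independently against one opponent. Anagnostides, Kalogiannis, Panageas, Vlatakis-Gkaragkounis and McAleer (EC '23) showed that, for bounded payoffs, an $\epsilon$-Nash equilibrium can be found in time $\mathrm{poly}\cdot\epsilon^{-4}$. We ask how far the exponent can be lowered.

We show that it cannot go below $3/2$, even for explicitly given games with two teammates, unless every verifiable sequential computation of length $T$ can be shortcut to time $\mathrm{poly}\cdot T^{1-\Omega(1)}$. Continuous verifiable delay functions exclude such shortcuts. We then attain the exponent $3/2$ unconditionally, for teams of any size whose expected payoffs can be computed efficiently. The algorithm uses a potential function that stores the second-order errors of past steps in a bounded matrix.

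## 1 Introduction

Adversarial team games, introduced by von Stengel and Koller (1997), contain both two-player zero-sum games and identical-interest games. Anagnostides et al. (2023), henceforth AKPVM, proved that computing an $\epsilon$-Nash equilibrium of such a game is CLS-complete. Their proof also gives an approximation scheme with $\mathrm{poly}\cdot\epsilon^{-4}$ iterations.

CLS-hardness concerns exponentially small $\epsilon$, and does not single out an exponent. Nor does it measure the effect of the adversary, since identical-interest games are already CLS-complete (Babichenko and Rubinstein, 2021). Yet those games are solved by $O(1/\epsilon)$ best-response steps, and zero-sum games by one linear program. This leads to the following question.

**Question 1.** *What is the least $c$ such that an $\epsilon$-Nash equilibrium of an adversarial team game can be computed in time $\mathrm{poly}\cdot\epsilon^{-c}$?*

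Here payoffs lie in $[-1,1]$, and $\mathrm{poly}$ is any fixed polynomial in the size of the game and $\log(1/\epsilon)$.

### 1.1 Our Contributions

Any positive lower bound on $c$ implies $\mathsf P\ne\mathsf{NP}$, so an assumption is needed. Ours, the *line hypothesis*, says that a path of length $T$ whose nodes can be recognized efficiently cannot in general be traversed in time $\mathrm{poly}\cdot T^{1-\Omega(1)}$ (Section 2.2).

**Theorem** (Formal version in Theorem 3.1). *Under the line hypothesis, no exponent $c<3/2$ is achievable, even for two teammates and an explicit payoff table.*

**Theorem** (Formal version in Theorem 4.1). *The exponent $c=3/2$ is achievable for any number of teammates, under the polynomial expectation property.*

Thus, under the hypothesis, a single adversary makes approximation strictly harder than in identical-interest games, although both problems are complete for the same class.

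The two proofs explain the exponent in the same way. An adversary with tolerance $\epsilon$ can enforce a quadratic equation between variables of magnitude about $\sqrt\epsilon$. A teammate must follow any slope steeper than $\epsilon$. One step of a computation therefore needs only about $\epsilon\sqrt\epsilon$ of the payoff range. The lower bound fits that many steps into a game without creating spurious equilibria. The algorithm gains that much in every iteration, even when the adversary's payoff functions are degenerate.

### 1.2 Further Related Work

**Upper bounds.** The proximal point method, which AKPVM discuss, gives exponent $2$; see also Drusvyatskiy and Paquette (2019). The best earlier exponent we know is $7/4$, obtained by applying the barrier method of Hinder and Ye (2018) to the team's min-max program. The exponent $3/2$ is known for smooth minimization without constraints (Nesterov and Polyak, 2006) or with linear constraints (Haeser, Liu and Ye, 2019). The adversary, however, imposes nonconvex constraints.

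**Lower bounds.** Oracle lower bounds, such as those of Carmon et al. (2020), do not apply to an algorithm that reads the payoff table. Anagnostides, Panageas, Sandholm and Yan (2025) proved CLS-completeness for two teammates, following Hollender, Maystre and Nagarajan (2024). We borrow their idea of letting the adversary force teammates to agree. Verifiable lines were used for equilibrium hardness by Bitansky, Paneth and Rosen (2015) and Hubáček and Yogev (2017), and for *moderate* hardness by Ephraim et al. (2020). Golowich (2026) studies the fine-grained dependence on $\epsilon$ in general bimatrix games.

**Techniques.** Evaluating circuits with geometrically decreasing weights is standard in local search (Schäffer and Yannakakis, 1991; Fearnley et al., 2024). Recording progress by a hierarchy of verified checkpoints is familiar from Fearnley et al. (2020). Our reduction must do both within a weight range of nearly $T$. The matrix variable in our algorithm is in the spirit of Shor's semidefinite relaxation.

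## 2 Preliminaries

### 2.1 Adversarial Team Games

Teammate $i$ has a finite action set $\mathcal A_i$, and the adversary has a finite action set $\mathcal B$. Put $N=\sum_i|\mathcal A_i|$ and $m=|\mathcal B|$. The team plays a product distribution $x$ and minimizes the expected payoff $U(x,y)\in[-1,1]$. The adversary plays $y\in\Delta(\mathcal B)$ and maximizes it. We write $U_b(x)=U(x,b)$. A profile is an *$\epsilon$-Nash equilibrium* if no single player gains more than $\epsilon$ by deviating. Throughout, $\epsilon\le1$.

As in AKPVM, the game may be given succinctly.

**Assumption 1** (Polynomial Expectation Property). The numbers $N$ and $m$ are polynomial in the input size, and $U(x,y)$ is computable in polynomial time.

For a symmetric matrix $K$, we write $|K|=(K^2)^{1/2}$ and $\|K\|_*=\operatorname{tr}|K|$. Unmarked vector norms are Euclidean.

### 2.2 Verifiable Lines

> **Line Problem.**
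>
> *Input:* An integer $T\ge1$ in binary, a bit string $u_0$, and circuits $V$ and $\mathrm{Next}$. A pair $(t,u)$, with $u$ of the same length as $u_0$, is *valid* if $0\le t\le T$ and $V(t,u)=1$. The pair $(0,u_0)$ is valid.
>
> *Output:* Either a valid $(t,u)$ such that $(t+1,\mathrm{Next}(t,u))$ is invalid, or two valid pairs $(t,u)$ and $(t,u')$ with $u\ne u'$.

This is a total version of Sink-of-Verifiable-Line. If $s$ is the input size, walking from $u_0$ solves it in time $\mathrm{poly}(s)\,T$.

**Line hypothesis.** For no constant $\gamma>0$ can Line be solved in time $\mathrm{poly}(s)\,T^{1-\gamma}$.

**Remark 1.** A *continuous verifiable delay function* is an iterated map whose $T$-th iterate takes time $\Omega(T)$ to compute, for every polynomial $T$. Its iterates can be verified in a fixed polynomial time, and false iterates that pass verification are infeasible to find. Ephraim et al. (2020) construct one from the repeated squaring assumption and a Fiat–Shamir assumption. Its existence implies the line hypothesis. Indeed, for $T$ a large enough power of the security parameter, a faster algorithm for Line would either compute the $T$-th iterate too quickly or produce an accepted false iterate.

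## 3 The Lower Bound

This section proves the following unconditional reduction.

**Theorem 3.1.** *Fix $\gamma>0$. There is a polynomial-time reduction from Line to finding an $\epsilon$-Nash equilibrium of an explicit adversarial team game with two teammates and payoffs in $[-1,1]$, where*
$$1/\epsilon\le \mathrm{poly}(s)\,T^{2/3+\gamma}.$$
*Hence, under the line hypothesis, no algorithm runs in time $\mathrm{poly}\cdot\epsilon^{-c}$ with $c<3/2$.*

The argument has three parts.

- Section 3.1 encodes the line in a polynomial whose variables have tolerances spanning a range $R\approx T$.
- Section 3.2 replaces these by a single tolerance of about $R^{-2/3}$.
- Section 3.3 passes to a game.

### 3.1 From a Line to a Graded Program

**Definition 3.1.** A *graded program* with parameters $R$ and $P\ge\log_2R$ consists of a polynomial $\Phi=\sum_\tau a_\tau z^\tau$ on $[-1,1]^n$ and tolerances $W_i\in[1/R,1]$. The polynomial has degree at most $4$, no constant term, and at most $P$ variables and $P$ monomials. We require $|a_\tau|\le PW_i$ whenever $z_i$ occurs in $z^\tau$. A *solution* is a point such that, for all $i$,
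$$\partial_i\Phi>W_i\ \Rightarrow\ z_i=-1,\qquad \partial_i\Phi<-W_i\ \Rightarrow\ z_i=1.$$

**Lemma 3.1.** *For fixed $\gamma>0$, Line reduces in polynomial time to a graded program with $P=\mathrm{poly}(s)$ and $R\le\mathrm{poly}(s)\,T^{1+\gamma}$.*

We build $\Phi$ on $[0,1]^n$ and normalize at the end. The derivative *away from* $0$ is $\partial_i\Phi$, and the derivative away from $1$ is $-\partial_i\Phi$. At a solution, a variable equals $\beta\in\{0,1\}$ whenever its derivative away from $\beta$ exceeds its tolerance.

**The counter.** Let $B=2^{\lceil14/\gamma\rceil}$, and let $L$ be least with $B^L>T+1$. There is a *slot* $\sigma=(k,j)$ for each level $k\in[L]$ and each $j\in[B-1]$. A slot has one *status bit* and enough *data bits* to hold a node $u$. We call all of these *output bits*.

When the output bits are Boolean, let $d_k$ be the largest $j$ for which $(k,j)$ has status $1$, or $0$ if there is none. Define
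$$t=\sum_{i\le L}d_iB^{L-i},\qquad \mathrm{time}(k,j)=\sum_{i<k}d_iB^{L-i}+jB^{L-k}.$$
Let $u$ be the data of slot $(k,d_k)$ for the last $k$ with $d_k>0$. If $t=0$, let $u=u_0$.

We use two kinds of circuits, with fan-in and fan-out at most two.

- The *checker* of a slot $\sigma$ at level $k$ reads the status bits of levels $1,\dots,k-1$ and a candidate node. It accepts if the node is valid at $\mathrm{time}(\sigma)$.
- The *processor* reads all output bits. It computes $t$, $u$, $u'=\mathrm{Next}(t,u)$, and all wire values of every checker on the candidate $u'$.

Let the processor have $p$ wires, in topological order. Let $M=\mathrm{poly}(s)$ be at least $2$, $p+1$, the number of output bits, and the number of wires of any checker. Choose a power of two $A_L\in[2^{12}M^2,2^{13}M^2)$, and put $A_k=2^{14}B\,A_{k+1}$.

**Latches.** A *latch* has a weight $A$, a flag variable $f$, and a register $r$ whose coordinates represent wires. It has a Boolean constraint for each gate. Each input wire that reads an output bit is constrained to equal that bit, which we call a *context bit* of the latch. A checker's output wire is constrained to be $1$. Each wire occurs in at most four constraints, and each context bit in one.

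Round the variables independently, treating their values as probabilities, and put
$$\mathrm{viol}=\sum_ir_i(1-r_i)+\sum_{\text{constraints }C}\Pr[C\text{ fails}].$$
The latch contributes the term
$$Af\,(48\,\mathrm{viol}-1).\tag{1}$$
Its flag and register have tolerance $A/(32M^2)$.

The latches form a rooted tree. Every coordinate $r_i$ of a non-root latch has a *suggestion* $G_i$, which is either a context bit or a Boolean function of at most two wires of the parent. If the parent has weight $A'$ and flag $f'$, we add
$$\frac{A'}{8M^2}\,f'\sum_i\Pr[r_i\ne G_i].\tag{2}$$

The tree begins with a path of latches $0,\dots,p$ of weight $1$. Latch $j$ holds the first $j$ wires of the processor. Its suggestions copy the parent and evaluate the new wire.

For each slot at level $k$, a further path hangs from latch $p$, with weights $2,4,\dots,A_k$. Every latch on this path holds the slot's checker. Its suggestions copy the corresponding wires of its parent.

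The last latch on the path drives the slot's output bits. For each such bit $o$ we add
$$a\,o\,(3-2f-2\beta).\tag{3}$$
For the status bit, $a=A_k/16$ and $\beta=1$. For a data bit, $a=2^8M$ and $\beta$ is the corresponding coordinate of the candidate node in $r$. The tolerance of $o$ is $a/8$.

The polynomial $\Phi$ is the sum of all terms (1)–(3).

**Proof of Lemma 3.1.** Fix a solution. For a register $r$, let $\bar r$ be a nearest Boolean string.

*Step 1: one latch.* Consider a latch whose context bits are Boolean. We claim:

- **(a)** If $r$ is Boolean and satisfies the constraints, then $f=1$.
- **(b)** If $f>0$, then $\bar r$ satisfies the constraints, and (1) has derivative at least $24Af$ away from each $\bar r_i$.
- **(c)** Either $f<1/4$, or $f=1$ and $r=\bar r$.

The children's terms (2) contribute between $0$ and $A/8$ to $\partial_f\Phi$. The terms (3), if present, contribute between $-A/4$ and $0$. So $\mathrm{viol}=0$ gives $\partial_f\Phi\le-7A/8$, which proves (a).

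If $f>0$, then $\partial_f\Phi$ is at most the tolerance, so $\mathrm{viol}\le1/24$. Hence $\|r-\bar r\|_1\le1/12$. A constraint that fails at $\bar r$ would have failure probability at least $11/12$, so there is none. Away from $\bar r_i$, the derivative of $r_i(1-r_i)$ is at least $5/6$. That of each constraint containing $r_i$ is at least $-1/12$. The total is at least $1/2$, which proves (b).

The other contributions to the derivative in $r_i$ have magnitude at most $Af/8$ from the children, $A/8$ from the parent, and $A/8$ from (3). If $f\ge1/4$, then (b) outweighs these and the tolerance. Thus $r=\bar r$, and (a) gives (c).

*Step 2: the output bits.* We show by induction on the level that the output bits are Boolean. The induction hypothesis lets us apply (c) to the last latch of a slot at level $k$. If $f<1/4$, the derivative of (3) in $o$ exceeds $a/2$. Otherwise $\beta$ is Boolean and the derivative is $a(1-2\beta)$.

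It remains to bound the other contributions by less than $3a/8$. A latch of weight $A$ that has $o$ as a context bit contributes at most $49A$. For a data bit, the total is at most $49M<3a/8$. For a status bit, it is at most
$$49M+49B\sum_{k'>k}2A_{k'}\ \le\ 49M+\frac{196}{2^{14}}A_k\ <\ \frac{3A_k}{128}=\frac{3a}8 .$$
So there are two cases. Either the last latch has $f<1/4$ and all output bits of the slot are $0$, or it has $f=1$, the status is $1$, and the data form a node valid at $\mathrm{time}(\sigma)$. In particular, $(t,u)$ is valid.

*Step 3: propagation.* Suppose a latch's parent has flag $1$ and a Boolean register, and the suggested string $r^*$ satisfies the latch's constraints. We claim that either $(f,r)=(1,r^*)$, or $f>0$ and $\bar r$ is a satisfying string different from $r^*$.

By (b), we may assume that $f=0$ or $\bar r=r^*$. If $f\ge1/4$, the claim follows from (c). Otherwise any output bits driven by the latch are $0$. Since $A\le2A'$, the derivative away from $r_i^*$ is then at least
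$$\frac{A'}{8M^2}+24Af-\frac{Af}8\ \ge\ \frac{A}{16M^2}.$$
This forces $r=r^*$, and (a) gives $f=1$, a contradiction.

*Step 4: decoding.* If $(t+1,u')$ is invalid, we have solved Line. Assume it is valid. Latch $0$ has an empty register, so its flag is $1$. Each processor latch has exactly one satisfying string. By Step 3, latch $p$ therefore has flag $1$ and holds the correct wire values.

Since $t\le T<B^L-1$, there is a last level $k$ with $d_k<B-1$. The slot $(k,d_k+1)$ has time $t+1$ and status $0$. The string suggested to its first latch is satisfying, but it does not propagate to the end of the path. By Step 3, some latch on the path rounds to a different satisfying string. A satisfying string of the checker is determined by its candidate node. We have therefore found a second valid node at time $t+1$.

*Step 5: parameters.* There are polynomially many monomials, of degree at most $4$. Each coefficient is at most $\mathrm{poly}(s)$ times the tolerance of each of its variables. For context bits, this is the estimate in Step 2. The tolerances lie between $1/(32M^2)$ and
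$$A_1=A_L(2^{14}B)^{L-1}\le\mathrm{poly}(s)\,(T+1)^{1+\gamma}.$$
Changing coordinates to $[-1,1]^n$, dropping the constant term and rescaling gives the required program. ∎

### 3.2 From a Graded Program to a Maximum of Quadratics

Let $(q_b)$ be a finite family of quadratics on a box whose sides are $[-1,1]$ or $[-2,2]$. An *$\eta$-solution* is a point $v$ in the box and a distribution $y$ such that
$$\sum_by_bq_b(v)\ge\max_bq_b(v)-\eta,\tag{4}$$
$$\sum_by_b\nabla q_b(v)\cdot(v'-v)\ge-\eta\quad\text{for all $v'$ in the box}.\tag{5}$$

The next lemma is the source of the exponent.

**Lemma 3.2.** *A graded program reduces in polynomial time to finding an $\eta$-solution of $\mathrm{poly}(P)$ quadratics with coefficients bounded by $\mathrm{poly}(P)$, where $1/\eta\le\mathrm{poly}(P)\,R^{2/3}$.*

**Proof.** In this proof, $O(\cdot)$ hides absolute constants. We may assume that $P$ is a sufficiently large integer. Let $\kappa=P^{-3}$, and choose $D=2^k\in[P^9,2P^9)$. Let $\delta$ be the largest power of $1/2$ not exceeding $\min(1/D,R^{-1/3})$. Put
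$$\omega=\delta^2/D^7,\qquad\eta=\omega/D.$$
Then $\eta$ has the required size, and $\eta\delta\le W_i/D^8$ for all $i$.

*The construction.* Call an input $z_i$ *light* if $W_i\le\omega$, and *heavy* otherwise. Compute each monomial by its own chain of product gates, multiplying in one input at a time and starting with a light input if there is one. Let $z_\tau$ be the last wire of this chain. For each light input, add $k$ squaring gates, with wires $p_{i,0}=z_i,p_{i,1},\dots,p_{i,k}$. A gate is light if it depends on a light input, and heavy otherwise. We may assume there is at least one gate.

Every wire $z_j$ is represented by a variable $v_j$, with $v_j=\delta z_j$ for light wires and $v_j=z_j$ for heavy ones. Heavy inputs have $v_j\in[-1,1]$. All other variables have $v_j\in[-2,2]$. In particular, light inputs are confined by their squaring chains and stay far from the boundary of the box.

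A gate $g$ with factors $z_a,z_{a'}$ has residual $c_g=z_az_{a'}-z_g$ if it is heavy, and $c_g=\delta^2(z_az_{a'}-z_g)$ if it is light. Define
$$h=\sum_\tau\big(a_\tau z_\tau+\kappa|a_\tau|z_\tau^2\big)+\sum_{i\text{ light}}W_i\,p_{i,k}^2 .$$
The quadratics are $q_b=h+Kc_b$, where $K=12P^2$ and $c_b$ ranges over all $\pm c_g$. Light monomials have $|a_\tau|\le P\omega$, so all coefficients in $v$ are polynomially bounded.

Fix an $\eta$-solution, and let $\Delta=\max_g|c_g|$. By (4),
$$K\sum_by_b(\Delta-c_b)\le\eta,\tag{6}$$
and every summand is nonnegative. Below, directions and gradients are written in the coordinates $z$.

*Step 1: the gates are accurate.* Let $Y$ be the mass of $y$ on light gates. Let $\deg(j)\le D$ be the formal degree of wire $j$ in the light inputs. The displacement $d_j=-\deg(j)z_j/D$ stays in the box. It satisfies $\nabla c_g\cdot d=-\deg(g)c_g/D$. Since $-az-2\kappa|a|z^2\le|a|/\kappa$ for all real $a$ and $z$, we also have $\nabla h\cdot d\le P^2\omega/\kappa$. Thus (5) and (6) give
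$$KY\Delta\le D\,(P^2\omega/\kappa+2\eta)\le D^2\omega .$$

Next, let $d$ move every heavy gate to its exact value, leaving all other wires fixed. This stays in the box and moves each wire by at most $3\Delta$, so $\nabla h\cdot d\le6P^2\Delta$. With the inputs fixed, heavy residuals are affine. Hence $\nabla c_g\cdot d=-c_g$ for heavy gates, while light gates are unaffected. Now (5) and (6) give
$$K(1-Y)\Delta\le6P^2\Delta+2\eta .$$

Adding the two bounds yields $\Delta\le D^2\omega$. Every gate therefore satisfies
$$|z_az_{a'}-z_g|\le D^{-5}.\tag{7}$$

If a light input had $|z_i|\ge3$, then (7) would give $p_{i,j+1}-1\ge(|p_{i,j}|-1)^2$ for all $j<k$. Then $p_{i,k}\ge2^D>2/\delta$, which is outside the box. So all inputs and monomial wires are $O(1)$.

*Step 2: tangent directions.* Fix an input $i$. Let $d_i=1$, let $d$ vanish on the other inputs, and set $d_g=z_ad_{a'}+z_{a'}d_a$ at every gate. Then $\nabla c_g\cdot d=0$ exactly, so $y$ drops out of (5) along this direction. On monomial wires, $d$ is $O(1)$. By (7) and the bound $\sum_{\tau\ni i}|a_\tau|\le P^2W_i$,
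$$\nabla h\cdot d=\partial_i\Phi(z)+W_iG+O(W_i/P).\tag{8}$$
Here $G=0$ if $i$ is heavy, and $G=2D\prod_{j=0}^kp_{i,j}$ if $i$ is light. The component of $d$ on $p_{i,j}$ is $\pi_j=2^j\prod_{l<j}p_{i,l}$.

*Step 3: light inputs.* Suppose $z_i>1$. By induction from (7), $p_{i,j}\ge1-3^jD^{-5}\ge1-D^{-3}$. So the $\pi_j$ increase, and $G\ge\pi_k\ge D/2$.

The displacement $-d/(\delta\pi_k)$ stays in the box. Indeed, in the coordinates $v$, it lowers positive squaring wires by at most $1$, and changes monomial wires of size $O(\delta)$ by $O(1/D)$. Thus (5) gives $\nabla h\cdot d\le\eta\delta\pi_k$. But (8) gives
$$\nabla h\cdot d\ge W_i\pi_k-O(P^2W_i)\ge W_i\pi_k/2,$$
a contradiction. The case $z_i<-1$ is symmetric, so $|z_i|\le1$.

Now (7) gives $|p_{i,j}-z_i^{2^j}|\le3^jD^{-5}\le D^{-3}$. Hence $|\pi_j|\le2D$ and $G=2Dz_i^{2D-1}+O(1/D)$. Both displacements $\pm d/(2D\delta)$ stay in the box, so $|\nabla h\cdot d|\le2D\eta\delta\le W_i/P$. By (8),
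$$\partial_i\Phi(z)=-2DW_iz_i^{2D-1}+O(W_i/P).$$
Since $2D(1-\kappa)^{2D-1}<1/4$, we obtain
$$\partial_i\Phi>W_i/2\Rightarrow z_i\le-1+\kappa,\qquad\partial_i\Phi<-W_i/2\Rightarrow z_i\ge1-\kappa.\tag{9}$$

*Step 4: heavy inputs.* If $z_i>-1+\kappa$, the displacement $-\kappa d$ stays in the box. So $\nabla h\cdot d\le\eta/\kappa\le W_i/P$, where we used $W_i>\omega$. Together with (8) and the symmetric case, this proves (9) for heavy inputs.

Finally, round every input within $\kappa$ of $\pm1$ to that endpoint. This changes $\partial_i\Phi$ by $O(\kappa P^2W_i)<W_i/2$. By (9), the result solves the graded program. ∎

### 3.3 The Game

We need a reduction that loses only a polynomial factor in precision, since losing a power of $\eta$ would change the exponent. The following exact-penalty version of the agreement gadget is proved in Appendix A.

**Lemma 3.3.** *Finding an $\eta$-solution reduces in polynomial time to finding an $\epsilon$-Nash equilibrium of an explicit game with two teammates and payoffs in $[-1,1]$. The ratio $\eta/\epsilon$ is polynomial in the number of variables and the coefficient bound.*

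**Proof of Theorem 3.1.** Composing Lemmas 3.1–3.3 gives $1/\epsilon\le\mathrm{poly}(s)\,T^{2(1+\gamma)/3}$. By halving $\epsilon$, we may round the equilibrium to $\mathrm{poly}(s)$ bits before decoding it. An algorithm with exponent $c$ then solves Line in time $\mathrm{poly}(s)\,T^{2c(1+\gamma)/3}$. If $c<3/2$, the exponent of $T$ is below $1$ for small $\gamma$. ∎

**Corollary 3.1.** *Under the line hypothesis, no polynomial-time reduction from adversarial team games to identical-interest games turns precision $\epsilon$ into precision at least $\epsilon^c/\mathrm{poly}$ with $c<3/2$. Here both games have payoffs in $[-1,1]$ and satisfy Assumption 1.*

**Proof.** Pure best-response dynamics reach an $\epsilon'$-Nash equilibrium of an identical-interest game within $2/\epsilon'$ steps. ∎

## 4 A Matching Algorithm

**Theorem 4.1.** *Under Assumption 1, an $\epsilon$-Nash equilibrium of an adversarial team game with payoffs in $[-1,1]$ can be computed deterministically in time $\mathrm{poly}\cdot\epsilon^{-3/2}$.*

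The notation of this section is independent of Section 3, and $O(\cdot)$ now hides polynomial factors in $N$ and $m$.

### 4.1 From a Critical Point to a Nash Equilibrium

We first remove all inequalities. We combine a softmax parametrization with a logarithmic barrier, as Agarwal et al. (2021) do for policy gradients.

Let $\mu=\epsilon/(8(N+m))$. For $z=(\xi,t,u)\in\mathbb R^N\times\mathbb R^m\times\mathbb R$, let $x_i(a)\propto e^{\xi_{i,a}}$, and define
$$f(z)=u-\mu\sum_bt_b-\mu\sum_{i,a}\log x_i(a),\qquad c_b(z)=U_b(x)+e^{t_b}-u.$$
The Lagrangian is $L(z,y)=f(z)+y\cdot c(z)$, with $y\in\mathbb R^m$ unrestricted. Its gradient $\nabla L$ is taken in both $z$ and $y$.

**Lemma 4.1.** *If $\|\nabla L(z,y)\|\le\mu/2$, then $y>0$ and $(x,y/\|y\|_1)$ is an $(\epsilon/2)$-Nash equilibrium.*

**Proof.** The derivative in $t_b$ gives $\mu/2\le y_be^{t_b}\le3\mu/2$. The derivative in $u$ gives $\|y\|_1\ge1/2$. The derivative in $y_b$ gives $|c_b|\le\mu/2$. Put $\hat y=y/\|y\|_1$. Then $U_b(x)\le u+\mu/2$ for all $b$, while $U(x,\hat y)\ge u-\mu/2-3m\mu$. So the adversary gains at most $(3m+1)\mu$.

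The derivative in $\xi_{i,a}$ gives
$$x_i(a)\Big(\|y\|_1\big(U(a,x_{-i},\hat y)-U(x,\hat y)\big)+\mu|\mathcal A_i|\Big)\ge\mu/2>0 .$$
So teammate $i$ gains at most $2N\mu$. ∎

We will also use the penalty function
$$\phi(z)=\max_{\|y\|_1\le2}L(z,y)=f(z)+2\|c(z)\|_\infty .$$
Let $t^*=\max_bt_b$. Since $u+\|c\|_\infty\ge e^{t^*}-1$ and $\mu m\le1/2$,
$$\phi(z)\ge-1+\tfrac12e^{t^*}+\|c(z)\|_\infty.\tag{10}$$
Also $\phi(0)=O(1)$. Define the convex set
$$\Omega=\{(z,y):e^{t^*}\le6(\phi(0)+2),\ \|y\|\le3\}.$$
By (10), it contains the unit ball around every $(z,y)$ with $\phi(z)\le\phi(0)+1$ and $\|y\|_1\le2$.

The full Hessian of $L$ is
$$K(z,y)=\begin{pmatrix}H&J^\top\\ J&0\end{pmatrix},$$
where $H=\nabla_z^2L$ and $J$ is the Jacobian of $c$. It is affine in $y$. Partial derivatives of orders one to three of $U_b(x)$ and $\log x_i(a)$ with respect to $\xi$ are bounded by absolute constants. Hence there is a polynomially bounded $\Lambda\ge\sqrt m$ such that, on $\Omega$,
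$$\|K(w)\|_*\le\Lambda,\qquad\|K(w)-K(w')\|_*\le\Lambda\|w-w'\|.\tag{11}$$

### 4.2 The Potential Function

We want steps of length $\rho\approx\sqrt\epsilon$ that gain $\rho^3$. Such a step perturbs the constraints by about $\rho^2$, far more than the gain. If $J$ is degenerate, this error cannot be corrected cheaply. We therefore record it in a symmetric matrix $\Sigma$.

Let $C=8\Lambda^2$, and let $\rho$ be the largest power of $1/2$ with $\rho^2\le\mu/(12\Lambda C^2)$. For $-\rho^2I\preceq\Sigma\preceq\rho^2I$, define
$$F(z,\Sigma)=\max_{\|y\|_1\le2}\Big\{L(z,y)+\tfrac12\langle K(z,y),\Sigma\rangle\Big\}.$$
Wherever (11) applies,
$$|F(z,\Sigma)-\phi(z)|\le\Lambda\rho^2/2.\tag{12}$$

A *move* at $z$ is a pair $(v,S)$, with $v=(d,e)$ split like $(z,y)$ and $S$ symmetric, such that
$$vv^\top-\rho^2I\preceq S\preceq\rho^2I,\qquad\|Jd\|\le\rho^2 .$$
Moves form a compact convex set and satisfy $\|v\|\le\sqrt2\rho$. A move leads to the state $(z+d,\ S-vv^\top)$, whose matrix is again between $\pm\rho^2I$. We model its effect by
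$$Q(v,S;y)=L(z,y)+\nabla_zL(z,y)\cdot d+\tfrac12\langle K(z,y),S\rangle,$$
which is affine in the move and affine in $y$.

The key fact is that, for each single $y$, either a short Newton step succeeds or there is a good move.

**Lemma 4.2.** *Let $K$ be a symmetric matrix of the above block form, and let $G$ be any vector. At least one of the following holds.*

1. *There is $h$ with $\|h\|\le2C\rho$ and $\|G-Kh\|\le C\rho^2$.*
2. *There is a move with $\|v\|\le\rho$, $\ G\cdot v\le-C\rho^3$, and $\langle K,S\rangle\le-\rho^2\|K\|_*+2\rho^3$.*

**Proof.** Let $\Pi_+$ and $\Pi_-$ project onto the nonnegative and negative eigenspaces of $K$. Define
$$A=|K|+\rho I+\frac1\rho\begin{pmatrix}J^\top J&0\\0&0\end{pmatrix},\qquad v^*=(d^*,e^*)=A^{-1}G,\qquad\alpha^2=G\cdot v^*.$$

Suppose $\alpha^2\le C^2\rho^3$. Then $\|v^*\|\le C\rho$ and $\|Jd^*\|\le C\rho^2$. The vector
$$h=(\Pi_+-\Pi_-)v^*+\rho^{-1}(0,Jd^*)$$
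has norm at most $2C\rho$ and satisfies $G-Kh=\rho v^*$. This is the first case.

Otherwise, put $v=-\rho^{3/2}v^*/\alpha$. Then $G\cdot v\le-C\rho^3$ and $v^\top Av=\rho^3$. The latter gives $\|v\|\le\rho$, $\|Jd\|\le\rho^2$ and $v^\top|K|v\le\rho^3$. With $v_\pm=\Pi_\pm v$, set
$$S=\rho^2(\Pi_--\Pi_+)+2v_+v_+^\top .$$
Then $S\preceq\rho^2I$, and
$$S+\rho^2I=2v_+v_+^\top+2\rho^2\Pi_-\succeq2v_+v_+^\top+2v_-v_-^\top\succeq vv^\top .$$
So $(v,S)$ is a move. Finally, $\langle K,S\rangle=-\rho^2\|K\|_*+2v_+^\top Kv_+$, which gives the second case. ∎

**The algorithm.** Start from $z=0$ and $\Sigma=0$, and repeat the following.

1. Let $\Delta=\|c(z)\|_\infty$. If $\Delta>2\Lambda\rho^2$, increase $u$ by $\Delta+\rho^2/2$, reset each $t_b$ to $\log(u-U_b(x))$, and begin the next iteration.
2. Compute a saddle point $((v,S),y^*)$ of $Q$, minimizing over moves and maximizing over $\|y\|_1\le2$. Put $w=(z,y^*)$.
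3. Minimize $\|\nabla L(w)-K(w)h\|$ over $\|h\|\le2C\rho$. If the minimum is at most $C\rho^2$, return the profile that Lemma 4.1 associates with $w-h$.
4. Otherwise, replace $(z,\Sigma)$ by $(z+d,\ S-vv^\top)$.

**Proof of Theorem 4.1.** We show that every iteration that does not return decreases $F$ by at least $2\rho^3$. Inductively, $F\le\phi(0)$ and $\phi\le\phi(0)+1$ at all iterates. Indeed, a new iterate either has smaller $\phi$ or lies within distance $1$ of the old one, so (11) and (12) apply to it.

*Step 1* makes $c=0$ and does not decrease any $t_b$. It therefore lowers $\phi$ by at least $\Delta-\rho^2/2$. By (12), it lowers $F$ by at least $\Lambda\rho^2/2\ge2\rho^3$.

*Step 3* returns a correct answer. By (11) and $\|h\|\le1$,
$$\|\nabla L(w-h)\|\le C\rho^2+\tfrac12\Lambda(2C\rho)^2\le\mu/4 ,$$
so Lemma 4.1 applies.

*Step 4* is reached only if the first case of Lemma 4.2 fails for $K=K(w)$ and $G=\nabla L(w)=(\nabla_zL,c)$. Let $(\tilde v,\tilde S)$ be the move from the second case, with $\tilde v=(\tilde d,\tilde e)$. Since $\|c\|\le2\Lambda^2\rho^2$,
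$$\nabla_zL\cdot\tilde d=G\cdot\tilde v-c\cdot\tilde e\le-(C-2\Lambda^2)\rho^3 .$$
Also $\langle K,\Sigma\rangle\ge-\rho^2\|K\|_*$, so $\langle K,\tilde S\rangle\le\langle K,\Sigma\rangle+2\rho^3$. The saddle point property now gives a bound for all $y$ at once:
$$\max_yQ(v,S;y)\le Q(\tilde v,\tilde S;y^*)\le F(z,\Sigma)-(C-2\Lambda^2-1)\rho^3.\tag{13}$$

It remains to compare the model with the new potential. Let $\Sigma'=S-vv^\top$ and $\|y\|_1\le2$. Taylor's theorem and (11) give
$$L(z+d,y)\le L(z,y)+\nabla_zL\cdot d+\tfrac12d^\top Hd+\tfrac12\Lambda\rho^3,$$
$$\tfrac12\langle K(z+d,y),\Sigma'\rangle\le\tfrac12\langle K(z,y),S\rangle-\tfrac12d^\top Hd-e\cdot Jd+\Lambda\rho^3 .$$
The terms $d^\top Hd$ cancel for every $y$, which is the purpose of $\Sigma$. Since $|e\cdot Jd|\le\sqrt2\rho^3$, we obtain from (13)
$$F(z+d,\Sigma')\le\max_yQ(v,S;y)+3\Lambda\rho^3\le F(z,\Sigma)-2\rho^3 .$$

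By (10) and (12), $F\ge-2$ at all iterates. So there are $O(\rho^{-3})=O(\epsilon^{-3/2})$ iterations. Each consists of convex programs of polynomial size. Appendix A checks that finite precision suffices. ∎

## 5 Conclusions and Open Problems

Under the line hypothesis, the answer to Question 1 is $3/2$. The upper bound is unconditional and covers succinct teams satisfying Assumption 1. The lower bound needs only two teammates and an explicit payoff table.

We do not know how to derive the line hypothesis from $\mathsf{CLS}\not\subseteq\mathsf{FP}$, and a lower bound from a weaker assumption would be of interest. Our algorithm is also centralized and solves semidefinite programs.

**Question 2.** *Can dynamics in which each player sees only its own payoff gradient attain the exponent $3/2$?*

## References

- Agarwal, Kakade, Lee, Mahajan. On the theory of policy gradient methods. JMLR, 2021.
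- Anagnostides, Kalogiannis, Panageas, Vlatakis-Gkaragkounis, McAleer. Algorithms and complexity for computing Nash equilibria in adversarial team games. EC 2023; arXiv:2301.02129.
- Anagnostides, Panageas, Sandholm, Yan. The complexity of symmetric equilibria in min-max optimization and team zero-sum games. arXiv:2502.08519, 2025.
- Babichenko, Rubinstein. Settling the complexity of Nash equilibrium in congestion games. STOC 2021.
- Bitansky, Paneth, Rosen. On the cryptographic hardness of finding a Nash equilibrium. FOCS 2015.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
- Drusvyatskiy, Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. Math. Program., 2019.
- Ephraim, Freitag, Komargodski, Pass. Continuous verifiable delay functions. EUROCRYPT 2020.
- Fearnley, Goldberg, Hollender, Savani. The complexity of computing KKT solutions of quadratic programs. STOC 2024.
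- Fearnley, Gordon, Mehta, Savani. Unique end of potential line. JCSS, 2020.
- Golowich. The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136, 2026.
- Grötschel, Lovász, Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
- Haeser, Liu, Ye. Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. Math. Program., 2019.
- Hinder, Ye. Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. arXiv:1807.00404, 2018.
- Hollender, Maystre, Nagarajan. The complexity of two-team polymatrix games with independent adversaries. arXiv:2409.07398, 2024.
- Hubáček, Yogev. Hardness of continuous local search. SODA 2017.
- Nesterov, Polyak. Cubic regularization of Newton method and its global performance. Math. Program., 2006.
- Schäffer, Yannakakis. Simple local search problems that are hard to solve. SIAM J. Comput., 1991.
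- von Stengel, Koller. Team-maxmin equilibria. Games Econ. Behav., 1997.

## A Omitted Proofs

**Proof of Lemma 3.3.** Let the box be $\prod_{j\le n}[-r_j,r_j]$. Here $O(\cdot)$ hides polynomials in $n$ and the coefficient bound. Both teammates have actions $(j,\pm)$, and they play $x$ and $x'$. Put $v(x)_j=nr_j(x_{j+}-x_{j-})$. This maps the set
$$Z=\{(x,x'):x=x',\ x_{j+}+x_{j-}=1/n\text{ for all }j\}$$
onto the box.

Let $Q_b(x,x')$ be a symmetric biaffine function with $Q_b(x,x)=q_b(v(x))$. The adversary chooses $b$ together with one of the affine functions
$$\ell\in\{\pm(x_a-x'_a),\ \pm(x_{j+}+x_{j-}-1/n)\}.$$
It receives $Q_b+\lambda\ell$, where $\lambda$ is chosen below.

Take an $\epsilon'$-Nash equilibrium, with team profile $p=(x,x')$. Let $y$ be the adversary's marginal on $b$. Let $\bar Q$ and $\bar\ell$ be the averages of $Q_b$ and $\ell$ under its strategy, and put $\Delta=\max_\ell\ell(p)\ge0$. The adversary's condition gives
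$$\bar Q(p)\ge\max_bQ_b(p)-\epsilon',\qquad\lambda\bar\ell(p)\ge\lambda\Delta-\epsilon'.$$
For $p'\in Z$, add the two teammates' conditions for deviating to their parts of $p'$. Since $\bar\ell(p')=0$, this gives
$$\nabla\bar Q(p)\cdot(p'-p)\ge\lambda\Delta-3\epsilon'.\tag{14}$$

Adjusting each pair $(x_{j+},x_{j-})$ to have sum $1/n$ gives a point $\hat p=(\hat x,\hat x)\in Z$ within $O(\Delta)$ of $p$. Taking $p'=\hat p$ in (14) shows that $\Delta\le\epsilon'$, once $\lambda$ is a sufficiently large polynomial. Replacing $p$ by $\hat p$ therefore changes the values and gradients of all $Q_b$ by $O(\epsilon')$. The adversary's condition becomes (4), and (14) becomes (5), for the pair $(v(\hat x),y)$ with error $O(\epsilon')$. Dividing the payoffs by a polynomial puts them in $[-1,1]$. ∎

**Finite precision in Theorem 4.1.** Let $\tau=\rho^3/\mathrm{poly}(N,m)$ be sufficiently small. The values and first two derivatives of $f$ and $c$ involve only elementary functions and expected payoffs with at most two teammates fixed to pure actions. By Assumption 1, they can be approximated within $\tau$ in polynomial time. The approximate $K$ keeps its block form and is affine in $y$. Lemma 4.2 and the saddle point argument therefore apply to it unchanged.

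The set of moves is bounded and contains a ball of radius $\rho^2/\mathrm{poly}(N,m)$ around the origin. The ellipsoid method minimizes a Lipschitz convex function over such a body to accuracy $\tau$ in time polynomial in the data and $\log(1/\tau)$, given approximate evaluation and membership oracles (Grötschel, Lovász and Schrijver, 1988). This solves the minimizing side of Step 2. It also evaluates the concave function $y\mapsto\min_{(v,S)} Q(v,S;y)$, and so solves the maximizing side. Step 3 is a convex program over a ball.

We use the threshold $2C\rho^2$ in Step 3, which still gives $\|\nabla L(w-h)\|\le\mu/2$. The logarithms in Step 1 have arguments at least $\rho^2/2-O(\tau)$. We compute that step to accuracy $\tau\rho^2$, so each new $t_b$ has error $O(\tau)$.

After each iteration, shrink $\Sigma$ slightly and round $(z,\Sigma)$ to a grid of mesh $\tau$, keeping $\Sigma$ between $\pm\rho^2I$. All these errors change the descent estimate by $O(\tau)$, so each iteration still gains $\rho^3$. The coordinates remain bounded by $\mathrm{poly}(N,m,1/\epsilon)$, and so have logarithmic bit length. Finally, the slack of $\epsilon/2$ in Lemma 4.1 covers rounding $x$ to a rational profile. ∎
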